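# MEMBERSHIP LEAKAGE OF SECURE FEDERATED AVERAGING TO AN UNINFORMED SERVER: A TRUNCATED EXPONENTIAL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy (DP) protects a record from an adversary who knows all the other records. The server in federated learning usually does not know them. In this paper, we ask how much protection this ignorance gives over a complete run of the secure federated averaging (FedAvg) algorithm. For regularized smooth convex losses and concentrated high-dimensional data, we determine the exact asymptotic power of the best membership attack by a server that knows only the data distributions. The squared Gaussian privacy parameter against an informed server has the familiar form $\tau(e^a-1)$. We show that ignorance deletes the first $k$ terms of the series $e^a-1=a+a^2/2!+\cdots$ when the local data size lies well between the $k$-th and $(k+1)$-th powers of the model dimension, and leaves the other terms intact. Consequently, larger mini-batches and more local updates give a polynomial privacy gain that worst-case accounting does not detect.

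***Index Terms***— Federated learning, Differential privacy, Membership inference, Subsampling, Optimal transport

## 1. INTRODUCTION

In federated learning (FL), clients train a shared model by exchanging messages with a parameter server (PS) [1]. Since these messages depend on private records, Li, Chang and Chi [2] proposed the secure FedAvg algorithm. Each client runs $Q$ stochastic gradient descent (SGD) steps with mini-batch size $b$ and adds Gaussian noise before uploading. The noise is calibrated through privacy amplification at the sampling rate $q=Qb/n$, where $n$ is the local data size.

Such a guarantee holds even if the PS knows all but one of the client's records. What happens when it knows none of them? Two features of the algorithm suggest opposite answers. Firstly, the model converges, so the client ends up answering the same query repeatedly, and a single mean gradient in dimension $M$ reveals little about a typical record when $n\gg M$. Secondly, subsampling makes each upload a draw from a Gaussian mixture, all of whose moments depend on the records.

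Existing results do not settle the question. The works [3, 4] obtained central limit theorems for an informed adversary. The works [5, 6] traced individuals from one empirical mean, and the work [7] found the optimal attack on one noisy or subsampled mean. The work [8] analyzed one SGD step and then applied a composition formula; the work [9] treated sequentially released means; the work [10] related vulnerability to leverage in linear models. The obstacle to a long run, noted in [11], is that the adversary's uncertainty shrinks as releases accumulate, so distributional guarantees need not compose. Recurring unknown records appear in [12, 13], which concern reconstruction from repeated aggregates.

In this paper, we solve the testing problem for the whole adaptive transcript. Let $\tau$ be $q^2$ times the expected number of uploads of the client. Let $a$ be the squared norm of the target's centered gradient divided by the noise variance. The best attack is asymptotically as powerful as a test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. For well-spread data and a typical target,

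$$\mu^2=\tau\Big(e^a-1-a-\cdots-\frac{a^k}{k!}\Big)\qquad\text{when } M^k\ll n\ll M^{k+1}. \tag{1}$$

The case $k=0$ has the form of the worst-case limit in [4]. To our knowledge, neither the attack nor the converse was known for $k\ge1$.

Several ingredients are borrowed. Moment expansions of Gaussian mixtures are standard [14]. Our general formula is a ridge leverage score [15], and thresholds at powers of the dimension are familiar from kernel regression [16]. The converse combines least favorable submodels [17, Ch. 25] with couplings of the unknown data, which were used for distributional privacy in [18].

## 2. SECURE FEDAVG WITH AN UNINFORMED SERVER

### 2.1. Secure FedAvg Algorithm

Each of $N$ clients holds $n$ records. All records are independent, and those of client $l$ have law $P_l$ on a convex subset $\mathcal X$ of a Euclidean space. Let $w^\star$ minimize

$$F(w)=\frac1N\sum_{l=1}^N\mathbb E_{x\sim P_l}\,\ell(w;x)+\frac\lambda2\|w\|^2,\qquad w\in\mathbb R^M,$$

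and write $g=\nabla_w\ell$. Algorithm 1 is the method of [2] with equal weights and a step size held constant within each round.

**Algorithm 1** Secure FedAvg. Set $\bar w_1=0$ and $\eta_r=2/(\lambda Q(r+1))$. For $r=1,\dots,R$:

1. The PS selects a uniformly random set $\mathcal S_r$ of $K$ clients.
2. Each selected client sets $w^0=\bar w_r$. For $j=1,\dots,Q$, it samples a mini-batch $\xi_j$ of size $b$ and computes
$$w^j=(1-\eta_r\lambda)w^{j-1}-\frac{\eta_r}b\sum_{x\in\xi_j}g(w^{j-1};x).$$
3. It uploads $w^Q+(\eta_r\sigma/b)Z$, with a fresh $Z\sim\mathcal N(0,I_M)$.
4. The PS averages the uploads to obtain $\bar w_{r+1}$.

The calibration in [2, Eq. (9)] gives a constant $\sigma$ when the per-upload parameters $\epsilon$ and $\delta$ are proportional to $q$. We put

$$s=Qb,\qquad q=s/n,\qquad \tau=q^2RK/N.$$

The $s$ records used in a round are drawn independently and uniformly. Sampling without replacement is covered by Corollary 1.

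### 2.2. Membership Inference

The PS targets client 1 and a record $z\in\mathcal X$. Write $P=P_1$.

**Definition 1** *Under $H_0$, client 1 holds $n$ independent records from $P$. Under $H_1$, it holds $z$ as well. An uninformed PS knows $z$ and $P_1,\dots,P_N$. Its view consists of the sets $\mathcal S_r$, all uploads, and the data of the other clients. We denote by $\mathrm{Pow}(\alpha,z)$ the largest power of a level-$\alpha$ test based on this view. An informed PS also sees the $n$ random records of client 1.*

### 2.3. Uploads as Gaussian Mixtures

Let $\bar g=\mathbb E_P\,g(w^\star;x)$, and define

$$u(x)=\frac{g(w^\star;x)-\bar g}{\sigma},\qquad a(x)=\|u(x)\|^2.$$

For $\theta=(w,\eta)\in\mathbb R^M\times[0,1/\lambda]$ and sampled records $\mathbf x=(x_1,\dots,x_s)$, run the local updates from $w$ with step size $\eta$ and set

$$U_\theta(\mathbf x)=\frac1\sigma\Big[\sum_{j=1}^Q(1-\eta\lambda)^{Q-j}\sum_{x\in\xi_j}g(w^{j-1};x)-s\bar g\Big].$$

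Let $\theta_r=(\bar w_r,\eta_r)$, and let $I_r$ indicate that $1\in\mathcal S_r$. Up to an invertible affine map known to the PS, the upload of client 1 is $y_r=U_{\theta_r}(\mathbf x)-Z$. At $\theta^\star=(w^\star,0)$ we have $U_{\theta^\star}(\mathbf x)=\sum_iu(x_i)$.

Let $\gamma=\mathcal N(0,I_M)$ and $e_v(y)=\exp(\langle v,y\rangle-\|v\|^2/2)$. If the dataset has empirical law $\nu$, the conditional density of $y_r$ with respect to $\gamma$ is $f^\nu_{\theta_r}$, where

$$f^\nu_\theta=\int e_{U_\theta(\mathbf x)}\,d\nu^{\otimes s}(\mathbf x).$$

Unmarked norms and inner products of functions of $y$ refer to $L^2(\gamma)$. Let $\Pi_j$ project onto the Hermite polynomials of degree $j$, and put $\|f\|_{(t)}^2=\sum_jt^j\|\Pi_jf\|^2$ for $t>0$. The norms with indices $t$ and $1/t$ are dual. We use three standard facts [19].

- **(F1)** $\langle\Pi_je_v,\Pi_je_{v'}\rangle=\langle v,v'\rangle^j/j!$. On bounded sets, $v\mapsto e_v$ and its first two derivatives are bounded in each $\|\cdot\|_{(t)}$, uniformly in $M$.
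- **(F2)** Hypercontractivity: $\|f\|_{L^p(\gamma)}\le\|f\|_{(p-1)}$ for $p\ge2$.
- **(F3)** The Wick product, defined by $e_v\diamond e_{v'}=e_{v+v'}$, has unit $1$ and satisfies $\|f_1\diamond\cdots\diamond f_m\|_{(t)}\le\prod_i\|f_i\|_{(mt)}$.

For (F3), a product of components of degrees $j_1,\dots,j_m$ with sum $j$ has norm at most $\binom{j}{j_1,\dots,j_m}^{1/2}$ times the product of their norms. These multinomial coefficients sum to $m^j$, so Cauchy–Schwarz gives the bound.

Finally, define

$$\Psi(x)=e_{u(x)},\quad \Psi_\nu=\int\Psi\,d\nu,\quad \psi=\Psi-\Psi_P,\quad \Sigma=\mathbb E_P[\psi\otimes\psi].$$

Then $f^\nu_{\theta^\star}=\Psi_\nu^{\diamond s}$. We also write $\Pi_{>k}=\sum_{j>k}\Pi_j$ and $\mathcal E_k(a)=\sum_{j>k}a^j/j!$.

## 3. LEAKAGE ANALYSIS

### 3.1. Assumptions

We let $n\to\infty$ with the positive constants $Q,b,\sigma,\lambda,G,L,c$ fixed. Everything else may vary with $n$. Constants $C$ do not depend on $n$ or $z$, but may depend on fixed indices such as $t$.

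**Assumption 1** *The loss is convex in $w$, and $\mathcal X$ has diameter at most $L$. The gradient $g$ is twice continuously differentiable and $\|g\|\le G$. In operator norm, $\partial_wg$ and $\partial_w^2g$ are bounded by $L$, while $\partial_xg$ and $\partial_x\partial_wg$ are bounded by $L(1+\|w\|)$.*

This covers logistic regression with bounded features, the model used in [2], with $x$ equal to the signed label times the feature vector.

**Assumption 2** *For some $\rho\le n^{-c}$, the law $P$ satisfies Talagrand's inequality $W_2^2(P',P)\le2\rho\,\mathrm{KL}(P'\|P)$ for all $P'$.*

One has $\rho=O(1/M)$ for the uniform laws on the unit sphere of $\mathbb R^M$ and on $[0,M^{-1/2}]^M$. The same is true after reweighting them by densities bounded above and below, and after taking Lipschitz images [20]. For such data, Assumption 2 says that $n$ is at most polynomial in $M$. Talagrand's inequality implies sub-Gaussian concentration [20], so every $C$-Lipschitz function $\varphi$ satisfies

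$$\mathbb E_P|\varphi-\mathbb E_P\varphi|^p\le C_p\,\rho^{p/2},\qquad p\ge1. \tag{2}$$

**Assumption 3** *The quantity $\tau$ has a limit in $(0,\infty)$, $N\to\infty$, and $M\log R=o(Nn)$.*

The condition on $\tau$ is the scaling of [3, 4], in which the total privacy budget is of constant order. The other two conditions make the model settle quickly enough.

**Lemma 1** *Under $H_0$, $\Delta^2\triangleq R^{-1}\sum_r\mathbb E\|\theta_r-\theta^\star\|^2=o(1/n)$.*

*Proof:* We use the usual FedAvg recursion (cf. [21]). Let $\hat w$ minimize the empirical version $\hat F$ of $F$. Then $\|\hat w\|\le G/\lambda$ and

$$\lambda^2\,\mathbb E\|\hat w-w^\star\|^2\le\mathbb E\|\nabla\hat F(w^\star)\|^2\le G^2/(Nn).$$

Put $v_r=\bar w_r-\hat w$. Local iterates satisfy $\|w^j\|\le\max\{\|w^0\|,G/\lambda\}$, so each local step has length at most $C\eta_r(1+\|v_r\|)$. Given the data and the past, the increment $\bar w_{r+1}-\bar w_r$ therefore has mean $-Q\eta_r\nabla\hat F(\bar w_r)+O(\eta_r^2(1+\|v_r\|))$. Its second moment is at most $C\eta_r^2(1+\|v_r\|^2+M/K)$. By strong convexity,

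$$\mathbb E\|v_{r+1}\|^2\le\Big(1-\frac4{r+1}+C\eta_r^2\Big)\mathbb E\|v_r\|^2+C\eta_r^2\Big(1+\frac MK\Big).$$

Induction gives $\mathbb E\|v_r\|^2\le C(1+M/K)/r$. Hence

$$\Delta^2\le C\Big(\frac1{Nn}+\frac{\log R}R+\frac{M\log R}{KR}\Big).$$

Since $KR=\tau Nn^2/s^2$ and $R\ge\tau n^2/s^2$, each term is $o(1/n)$. ■

### 3.2. Preliminary Estimates

**Lemma 2** *In each norm $\|\cdot\|_{(t)}$, the map $\mathbf x\mapsto e_{U_\theta(\mathbf x)}-e_{U_{\theta^\star}(\mathbf x)}$ is bounded by $C\|\theta-\theta^\star\|$ and is $C\|\theta-\theta^\star\|$-Lipschitz. It differs from its linearization in $\theta$ at $\theta^\star$ by at most $C\|\theta-\theta^\star\|^2$.*

*Proof:* We have $\|U_\theta\|\le2sG/\sigma$ and $\|w^\star\|\le G/\lambda$. On $\|\theta-\theta^\star\|\le1$, the chain rule through the $Q$ steps bounds $\partial_\theta U$, $\partial_\theta^2U$, $\partial_{\mathbf x}U$ and $\partial_\theta\partial_{\mathbf x}U$ by $C$. The claims there follow from (F1). For $\|\theta-\theta^\star\|>1$, they follow from the boundedness of $U$ and from $\|\partial_{\mathbf x}U_\theta\|\le C(1+\|w\|)$. ■

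For the target $z$, define

$$A=(I+n\tau\Sigma)^{-1}\psi(z),\qquad h(x)=\tau\langle A,\psi(x)\rangle,\qquad \mu(z)^2=\tau\langle A,\psi(z)\rangle. \tag{3}$$

These definitions give

$$A=\psi(z)-n\,\mathbb E_P[h\psi],\qquad \mu(z)^2=\tau\|A\|^2+n\,\mathbb E_Ph^2. \tag{4}$$

Thus $n\mathbb E_P[h\psi]$ is the part of the target's signal that can be imitated by tilting the law of the other records, and $A$ is what remains.

**Lemma 3** *The function $h$ is centered, bounded and $C$-Lipschitz, and $\mathbb E_Ph^2\le C/n$. For each $t$, $\|\Psi_P-1\|_{(t)}\le C\sqrt\rho$ and $\|A\|_{(t)}\le C$.*

*Proof:* The claims on $h$ follow from $\|A\|\le\|\psi(z)\|\le C$, (F1) and (4). Let $x,x'\sim P$ be independent, and write $u=u(x)$, $u'=u(x')$. Since $u(\cdot)$ is centered, bounded and Lipschitz, (2) gives $\mathbb E|\langle u,u'\rangle|^p\le C_p\rho^{p/2}$. Hence

$$\|\Psi_P-1\|_{(t)}^2=\mathbb E\big[e^{t\langle u,u'\rangle}-1-t\langle u,u'\rangle\big]\le C\rho.$$

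Fix $J=\lceil2/c\rceil$, so that $\rho^{J/2}\le1/n$. By Cauchy–Schwarz,

$$\big\|n\Pi_{>J}\mathbb E[h\psi]\big\|_{(t)}^2=n^2\,\mathbb E\big[h(x)h(x')\mathcal E_J(t\langle u,u'\rangle)\big]\le Cn\rho^{(J+1)/2}\le C.$$

By (4), this bounds $\|\Pi_{>J}A\|_{(t)}$. The remaining degrees contribute at most $\max\{1,t^{J/2}\}\|A\|$. ■

### 3.3. The Optimal Attack

Let $\Phi$ denote the standard normal distribution function.

**Theorem 1** *Suppose that Assumptions 1–3 hold. For each $\alpha\in(0,1)$, uniformly in $z\in\mathcal X$,*

$$\mathrm{Pow}(\alpha,z)=\Phi\big(\Phi^{-1}(\alpha)+\mu(z)\big)+o(1),$$

*where $\mu(z)^2=\tau\langle\psi(z),(I+n\tau\Sigma)^{-1}\psi(z)\rangle$. For an informed PS, the same holds with $\mu(z)^2$ replaced by $\tau(e^{a(z)}-1)$.*

*Proof:* It suffices to treat an arbitrary subsequence of problems and targets along which $\mu(z)$ converges to some $\mu$. We give the PS extra information that makes the likelihood ratio explicit. We then show that this ratio can be approximated without the extra information.

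**Step 1: an enlarged experiment.** By (2), $P(|h|>\rho^{1/4})$ decays faster than any power of $n$. Let $\tilde h$ be the centered version of $h\mathbf 1\{|h|\le\rho^{1/4}\}$. Then $\sup|\tilde h|\to0$ and $\mathbb E_P(\tilde h-h)^2=o(n^{-2})$.

The law $(1+\tilde h)P$ has divergence at most $\mathbb E_P\tilde h^2\le C/n$ from $P$. By Assumption 2, there is a law $\Gamma_1$ of pairs $(V,X)$ with $V\sim(1+\tilde h)P$, $X\sim P$ and

$$\mathbb E\|X-V\|^2\le C\rho/n. \tag{5}$$

Define $d\Gamma_0=d\Gamma_1/(1+\tilde h(V))$. Under this probability law, $V\sim P$ and (5) still holds.

Under $H_0$, draw $n$ independent pairs from $\Gamma_0$ and give client 1 the dataset $\{V_i\}$. Under $H_1$, draw them from $\Gamma_1$ and give it $\{X_i\}\cup\{z\}$. In both cases, the original view has the law prescribed by Definition 1. Now reveal all the pairs to the PS.

Let $\nu$ and $\nu'$ be the empirical laws of $\{V_i\}$ and $\{X_i\}\cup\{z\}$. Put $f_r=f^\nu_{\theta_r}$ and $D_\theta=(f^{\nu'}_\theta-f^\nu_\theta)/q$. The log-likelihood ratio of the enlarged experiment is

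$$\Lambda=\sum_i\log(1+\tilde h(V_i))+\sum_r\log(1+\chi_r),\qquad \chi_r=qI_r\frac{D_{\theta_r}(y_r)}{f_r(y_r)}. \tag{6}$$

All estimates below are under $H_0$.

**Step 2: the two mixtures differ by nearly $qA$.** We have

$$(n+1)(\nu'-\nu)=\delta_z-\nu+\sum_i(\delta_{X_i}-\delta_{V_i}). \tag{7}$$

Work in any norm $\|\cdot\|_{(t)}$. By (5), the sum $\sum_i(\Psi(X_i)-\Psi(V_i))$ has variance $O(\rho)$. Its mean is

$$n\mathbb E_{\Gamma_1}[\Psi(X)-\Psi(V)]-n\mathbb E_{\Gamma_0}\big[\tilde h(V)(\Psi(X)-\Psi(V))\big]=-n\mathbb E_P[\tilde h\psi]+O(\sqrt\rho),$$

where we used Cauchy–Schwarz and (5). Also, $\Psi_\nu-\Psi_P=O_P(n^{-1/2})$. Integrating $\Psi$ against (7) and using (4), we obtain

$$(n+1)(\Psi_{\nu'}-\Psi_\nu)=A+o_P(1).$$

By Lemma 3, both $\Psi_\nu$ and $\Psi_{\nu'}$ equal $1+o_P(1)$. As this holds for every $t$, (F3) gives

$$D_{\theta^\star}=\frac ns\sum_{j=0}^{s-1}\Psi_{\nu'}^{\diamond j}\diamond(\Psi_{\nu'}-\Psi_\nu)\diamond\Psi_\nu^{\diamond(s-1-j)}=A+o_P(1).$$

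Let $\Omega=1+\sum_i\|X_i-V_i\|$, so that $\mathbb E\Omega^2\le C(1+n\rho)$. By (7), $W_1(\nu'^{\otimes s},\nu^{\otimes s})\le C\Omega/n$. Lemma 2 then yields

$$d_r\triangleq\|D_{\theta_r}-A\|_{(7)}+\|f_r-1\|_{(7)}\le o_P(1)+C\Omega\|\theta_r-\theta^\star\|, \tag{8}$$

where the $o_P(1)$ term does not depend on $r$. Since $I_r$ is independent of $\theta_r$ and has mean $K/N$, Lemma 1 implies

$$q^2\sum_rI_rd_r^2=o_P(1)+O_P\big((1+n\rho)\Delta^2\big)=o_P(1). \tag{9}$$

**Step 3: the converse.** Put $\beta_r=qI_r(A(y_r)-\langle A,f_r\rangle)$. Both $\beta_r$ and $\chi_r$ are centered given the pairs, the other datasets, the past and $\mathcal S_r$. Jensen's inequality and $\int e_v^{-2}d\gamma=e^{3\|v\|^2}$ give $\|1/f_r\|\le C$. By Hölder's inequality and (F2), the conditional variance of $\chi_r-\beta_r$ is at most

$$q^2I_r\int\frac{(D_{\theta_r}-Af_r)^2}{f_r}\,d\gamma\le Cq^2I_r\big(\|D_{\theta_r}-A\|_{L^4}+\|A\|_{L^8}\|f_r-1\|_{L^8}\big)^2\le Cq^2I_rd_r^2.$$

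By (9) and Lenglart's inequality [22], both $\sum_r(\chi_r-\beta_r)$ and $\sum_r(\chi_r-\beta_r)^2$ are $o_P(1)$.

Since $\langle A,1\rangle=0$, the conditional variance of $\beta_r$ is $q^2I_r(\|A\|^2+O(d_r))$. These variances sum to $\tau\|A\|^2+o_P(1)$. Moreover, $\sum_r\mathbb E\beta_r^4\le Cq^2\to0$ and $n\mathbb E_P\tilde h^4\to0$. It follows that $\max_r|\chi_r|=o_P(1)$ and, by (4), that

$$\sum_i\tilde h(V_i)^2+\sum_r\chi_r^2=\mu^2+o_P(1).$$

Expanding the logarithms in (6) gives

$$\Lambda=\sum_ih(V_i)+\sum_r\beta_r-\frac{\mu^2}2+o_P(1). \tag{10}$$

The martingale central limit theorem [22], applied to $\tilde h(V_1),\dots,\tilde h(V_n),\beta_1,\dots,\beta_R$, shows that $\Lambda\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$. By Le Cam's lemmas [17, Ch. 6], the two hypotheses are contiguous and $\Lambda\Rightarrow\mathcal N(\mu^2/2,\mu^2)$ under $H_1$. The Neyman–Pearson lemma bounds the limiting power of every test by $\Phi(\Phi^{-1}(\alpha)+\mu)$.

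For an informed PS, repeat Steps 1–3 with $h=0$, $X_i=V_i$ and $A=\psi(z)$. The enlarged experiment is then the actual one, so the bound is attained. Its parameter is $\tau\|\psi(z)\|^2=\tau(e^{a(z)}-1)+o(1)$.

**Step 4: the attack.** We first correct $A$ for the other $s-1$ records of a round. Let $\omega=1-\Psi_P^{\diamond(s-1)}$ and $W=\sum_{j=0}^{J-1}\omega^{\diamond j}$. Define $B$ by $\langle B,f\rangle=\langle A,W\diamond f\rangle$ for all $f$. By Lemma 3, $\omega=O(\sqrt\rho)$ in every norm $\|\cdot\|_{(t)}$. Also, $W\diamond\Psi_P^{\diamond(s-1)}=1-\omega^{\diamond J}$. Thus (F3) and duality give

$$\|B-A\|_{(t)}\le\|A\|_{(2t)}\|W-1\|_{(1/t)}\to0,\qquad \langle B,\Psi_P^{\diamond(s-1)}\diamond f\rangle=\langle A,f\rangle+O(\|f\|/n). \tag{11}$$

The uninformed PS can compute

$$T=q\sum_rI_r\big(B(y_r)-\langle B,f^P_{\theta_r}\rangle\big).$$

The martingale $q\sum_rI_r(B(y_r)-\langle B,f_r\rangle)$ differs from $\sum_r\beta_r$ by a centered term of variance at most $C\|B-A\|_{L^4}^2\to0$. Hence

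$$T=\sum_r\beta_r+q\sum_rI_r\langle B,f^\nu_{\theta_r}-f^P_{\theta_r}\rangle+o_P(1). \tag{12}$$

Let $\varphi(\mathbf x)$ be the gradient of $\langle B,e_{U_\theta(\mathbf x)}\rangle$ in $\theta$ at $\theta^\star$. It is bounded, so

$$\mathbb E\Big\|\int\varphi\,d(\nu^{\otimes s}-P^{\otimes s})\Big\|^2\le C/n.$$

Indeed, in the expanded square, all but a fraction $O(1/n)$ of the terms have $2s$ distinct indices and mean zero. By Lemma 2, replacing each $\theta_r$ by $\theta^\star$ in the second sum of (12) therefore causes an expected absolute error of at most $Cn(n^{-1/2}\Delta+\Delta^2)\to0$.

Put $\zeta=n^{-1}\sum_i\psi(V_i)$. Expanding $(\Psi_P+\zeta)^{\diamond s}$ and using (11), we get

$$\langle B,f^\nu_{\theta^\star}-f^P_{\theta^\star}\rangle=s\langle A,\zeta\rangle+\binom s2\langle A,\zeta\diamond\zeta\rangle+o_P(1/n).$$

The quadratic term is also $o_P(1/n)$. To see this, write

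$$n\langle A,\zeta\diamond\zeta\rangle=\frac1n\sum_{i,j}\kappa(V_i,V_j),\qquad\kappa(x,x')=\langle A,\psi(x)\diamond\psi(x')\rangle.$$

The kernel $\kappa$ is bounded, and it is centered and Lipschitz in each argument. By (2), the off-diagonal part has second moment $O(\rho)$. The diagonal part has variance $O(1/n)$ and mean $\langle A,\mathbb E_Pe_{2u(x)}-\Psi_P^{\diamond2}\rangle$. This mean is $O(\sqrt\rho)$ because $\|\mathbb E_Pe_{2u(x)}-1\|=\|\Psi_P-1\|_{(4)}$.

Finally, $q\sum_rI_r=(1+o_P(1))\tau n/s$ and $\tau n\langle A,\zeta\rangle=\sum_ih(V_i)=O_P(1)$. Comparing with (10),

$$T=\sum_ih(V_i)+\sum_r\beta_r+o_P(1)=\Lambda+\frac{\mu^2}2+o_P(1). \tag{13}$$

By contiguity, (13) also holds under $H_1$. Thresholding $T$ therefore attains the bound when $\mu>0$, and random guessing attains it when $\mu=0$. ■

**Corollary 1** *The formula for the uninformed PS remains valid if (a) records are sampled without replacement within each mini-batch or within each round, or (b) the client holds $n+1$ independent records under $H_0$, so that $z$ replaces a record and the data size is public.*

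*Proof:* (a) Such sampling is independent sampling conditioned to avoid a repetition event of probability $p=O(1/n)$. If $p>0$, the density becomes $f^\nu_\theta+\frac p{1-p}(f^\nu_\theta-f^{\rm rep}_\theta)$, where $f^{\rm rep}_\theta$ is the density given that event. Each draw remains marginally uniform under either conditioning, so Lemma 1 is unchanged, and (F1) gives

$$\|f^{\rm rep}_{\theta^\star}-1\|_{(t)}^2\le C\iint|\langle u(x),u(x')\rangle|\,d\nu\,d\nu\le C\|\Pi_2\Psi_\nu\|=o_P(1).$$

The same holds for $\nu'$. By Lemma 2, both densities change by at most $q(o_P(1)+C\|\theta-\theta^\star\|)$. This preserves (8) and changes the second sum in (12) by $o_P(1)$.

(b) Let $\mathcal L_z$ be the likelihood ratio of the original view, and use subscripts to show the target. The new null law has likelihood ratio $\int\mathcal L_z\,dP(z)$ against the old one. It suffices to show that this tends to $1$ in $L^1$.

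Put $Y_z=\min\{e^{T_z-\mu(z)^2/2},m\}$. By conditional Jensen, $\mathbb E|\mathcal L_z-Y_z|\le\mathbb E|e^{\Lambda_z}-Y_z|$. By (13) and the uniform integrability supplied by contiguity, this tends to zero uniformly in $z$ as $n\to\infty$ and then $m\to\infty$.

The two sums in (13) are linear in $A$. The martingale central limit theorem thus makes $(T_z,T_{z'})$ asymptotically jointly normal, with covariance

$$\tau\langle A_z,(I+n\tau\Sigma)A_{z'}\rangle=h_z(z').$$

For independent $z,z'\sim P$, this covariance has mean square $O(1/n)$. Hence $\mathrm{Var}\int Y_z\,dP(z)\to0$ for each $m$. Since $\mathbb E\mathcal L_z=1$, the claim follows. ■

### 3.4. The Truncated Exponential Law

**Theorem 2** *Suppose that Assumptions 1–3 hold, and fix an integer $k\ge0$ with $n\rho^{k+1}\to0$. Then, uniformly in $z$,*

$$\mu(z)^2\ge\tau\,\mathcal E_k(a(z))-o(1). \tag{14}$$

*If also $M^k/n\to0$, then*

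$$\mathbb E_{z\sim P}\big|\mu(z)^2-\tau\,\mathcal E_k(a(z))\big|\to0. \tag{15}$$

*In particular, (1) holds in this sense whenever $\rho=O(1/M)$.*

*Proof:* By (3),

$$\frac{\mu(z)^2}\tau=\max_f\Big\{2\langle f,\psi(z)\rangle-\|f\|^2-n\tau\,\mathrm{Var}_P\langle f,\Psi(x)\rangle\Big\}.$$

Choose $f=\Pi_{>k}\Psi(z)$. Then $\|f\|^2=\mathcal E_k(a(z))$, and Lemma 3 gives $\langle f,\psi(z)\rangle=\mathcal E_k(a(z))+O(\sqrt\rho)$. By (2), the function $\langle f,\Psi(x)\rangle=\mathcal E_k(\langle u(z),u(x)\rangle)$ has second moment $O(\rho^{k+1})$. This proves (14).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The polynomials of degree at most $k$ form a space of dimension $m=\binom{M+k}k$. By Ky Fan's maximum principle,

$$\sum_{i>m}\lambda_i\le\mathrm{tr}(\Pi_{>k}\Sigma)\le\mathbb E_P\,\mathcal E_k(a(z)).$$

Consequently,

$$\mathbb E_P\,\mu(z)^2=\sum_i\frac{\tau\lambda_i}{1+n\tau\lambda_i}\le\frac mn+\tau\,\mathbb E_P\,\mathcal E_k(a(z)).$$

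Thus $\mu(z)^2-\tau\mathcal E_k(a(z))$ has mean at most $o(1)$ and is uniformly at least $-o(1)$. This gives (15). ■

For spherical data, the transitions between successive values of $k$ are also explicit.

**Corollary 2** *Under Assumptions 1–3, let $\ell(w;x)=-\langle w,x\rangle$, let $P$ be uniform on the unit sphere of $\mathbb R^M$, and let $\|z\|=1$. With $a=\sigma^{-2}$,*

$$\mu(z)^2=\tau\sum_{j\ge1}\frac{a^j/j!}{1+\tau n(a/M)^j}+o(1). \tag{16}$$

*Proof:* Assumption 2 forces $M\to\infty$. By symmetry, $\mu(z)^2$ equals its average over $P$. The nonzero eigenvalues of $\Sigma$ are those of the kernel $e^{a\langle x,x'\rangle}$ on spherical harmonics of degree $j\ge1$. By the Funk–Hecke formula, the eigenvalue in degree $j$ is

$$\Gamma(M/2)(2/a)^{M/2-1}\mathrm I_{j+M/2-1}(a)\sim(a/M)^j,$$

where $\mathrm I$ is the modified Bessel function. Its multiplicity is asymptotic to $M^j/j!$. Substituting in the eigenvalue sum above gives each term of (16). The tail is uniformly small in the limit, because the trace over all degrees $j\ge0$ is exactly $e^a$. ■

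**Remark 1** The term $j=1$ of (16) is the leakage score that [7] assigns to one noisy mean with the averaged noise level. It vanishes when $n\gg M$, and the remaining leakage is carried by higher moments of the uploads. By (14) with $k=\lfloor1/c\rfloor$, some leakage persists for every distribution satisfying Assumption 2 and every target with $a(z)$ bounded away from zero. An order of $q^{-2}$ uploads therefore gives a constant advantage even without knowledge of the other records.

## 4. NUMERICAL VALUES AND DISCUSSION

Table 1 evaluates the limit (1); it is not a simulation. In each row, $\tau$ is chosen so that an informed PS has $\mu=4$.

**Table 1:** The parameter $\mu$ of an uninformed PS.

| Noise multiplier $a^{-1/2}$ | $n\ll M$ | $M\ll n\ll M^2$ | $M^2\ll n\ll M^3$ | $M^3\ll n\ll M^4$ |
|---|---|---|---|---|
| 0.5 | 4 | 3.85 | 3.52 | 3.04 |
| 1 | 4 | 2.59 | 1.43 | 0.69 |
| 2 | 4 | 1.38 | 0.40 | 0.10 |
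| 4 | 4 | 0.70 | 0.10 | 0.01 |

**Impact of the data size $n$:** At fixed $\tau$ and $a$, additional records improve the limit only when $n$ crosses a power of $M$. For $n\ll M$, the ignorance of the PS gives no protection at all.

**Impact of $b$ and $Q$:** Keep $R$ fixed and take $\sigma$ proportional to $Qb$. The noise scale $\eta_r\sigma/b$ and the product $\tau a$ then stay constant, while $a$ is proportional to $(Qb)^{-2}$. Letting $n\to\infty$ first, the squared parameters are

$$\text{informed: }\ \tau a\,(1+O(a)),\qquad\qquad\text{uninformed: }\ \tau a\,\frac{a^k}{(k+1)!}\,(1+O(a)).$$

The first levels off, in agreement with the worst-case analysis of batch sizes in [23]. The second shows that $\mu$ decays like $(Qb)^{-k}$, with no additional noise on the model and no additional communication.

## 5. CONCLUSIONS

We have determined the asymptotically optimal membership attack on the full transcript of secure FedAvg by a server that does not know the client's other records. For well-spread data, those records conceal the moments of order $j$ with $M^j\ll n$ and give no protection at orders with $M^j\gg n$. The result depends on the data distribution and does not replace a DP guarantee. It also keeps $Q$, $b$ and $\sigma$ fixed and lets the number of clients grow. Finite-sample error bounds, growing mini-batches and models that do not converge remain open.
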